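# Forecast-Corrected Binomial Smoothing: Optimal Costs and a $(1+\delta)$ Guarantee under Completely Monotone Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that smooths its orders makes them easier for its manufacturer to forecast, and pays for this with more volatile inventory. For stationary Gaussian demand and linear time-invariant policies, Caldentey, Giloni, Hurvich, Talwai and Zhang (2026) showed that Binomial Smoothing comes within a factor $(\log 2)^{-1/2}\psi_{\sup}/\psi_{\inf}$ of the minimum cost. Here $\psi_{\sup}/\psi_{\inf}$ is the condition number of the demand filter. The factor exceeds $1.2$ and diverges as demand becomes persistent.

We propose *Forecast-Corrected Binomial Smoothing* for the same model. Suppose the moving-average coefficients of demand are completely monotone, which allows both arbitrarily strong persistence and long memory. We determine the optimal cost up to one scalar equation. For every $\delta\in(0,1]$, we give an explicit invertible policy whose cost is at most $(\delta/\log(1+\delta))^{3/2}\le 1+\delta$ times the optimum. This constant depends on neither the cost weight nor the demand, and it is the best possible for our class.

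For ARMA$(p,r)$ demand with no zeros or poles in the closed unit disk, we reduce the exact problem to at most $2\max(p,r-1)+2$ real parameters. We also solve it explicitly when the retailer's cost weight is small enough.

*Key words:* inventory control; order smoothing; supply chains; long memory; Hardy spaces.

## 1. Introduction

A manufacturer that cannot see market demand must plan production from the retailer's orders. The retailer can make those orders more predictable by responding to demand gradually. Delay is most expensive when demand is persistent, because a shock that is not replenished today is followed by more demand in the same direction.

Caldentey, Giloni, Hurvich, Talwai and Zhang (2026), henceforth CGHTZ, measure this trade-off by $\kappa\sigma_I+\sigma_M$. Here $\sigma_I$ is the standard deviation of the retailer's inventory and $\sigma_M$ is the manufacturer's root mean squared forecast error. Their main result (Theorem 2 and Corollary 6) is that binomial weights achieve, for every $\kappa>0$, the approximation factor

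$$\frac{1}{\sqrt{\log 2}}\cdot\frac{\psi_{\sup}}{\psi_{\inf}}. \tag{1}$$

This is about $1.2$ for i.i.d. demand and about $23$ for AR(1) demand with coefficient $0.9$. It is infinite for fractionally integrated demand. Our question is: *can a simple rule stay close to optimal however persistent demand is?*

We proceed in three steps, always within the Gaussian model and the linear time-invariant policies of CGHTZ. First, we derive optimality conditions for demand filters that are analytic and zero-free on the closed unit disk. Second, we solve these conditions for completely monotone demand and pass to the limit to include long memory. Third, we discretize the solution. The resulting binomial rule is within a factor $1+\delta$ of optimal for every completely monotone demand and every $\kappa$.

The rule is easy to describe. The retailer keeps its usual order-up-to policy and shifts the target by a weighted sum of smoothed forecast errors. The weights are computed from the demand model.

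Section 2 reviews related work and Section 3 summarizes the results. Sections 4 and 5 present the model and the tools. Sections 6–8 state the theorems, and Section 9 concludes. Proofs are in the Appendix.

## 2. Related Literature

**(a) Order smoothing and approximation guarantees.** Balakrishnan et al. (2004) study moving-average and exponential smoothing. CGHTZ show that neither has a guarantee uniform in $\kappa$, and they prove (1). For i.i.d. demand, Talwai et al. (2026) approximate the optimal filter by invertible ARMA filters with the same group delay. Our rational approximations follow their idea.

**(b) Exact optimal costs.** Caldentey et al. (2025) introduced the Hardy-space formulation and solved the i.i.d. case. The closest work is that of Wen, Hurvich and Zhang (2026), who find the exact trade-off for MA(1) and AR(1) demand. They show that extra attenuation can be concentrated on one demand cycle, which the remaining weights cancel. They also show that noninvertible policies can be optimal when the AR(1) coefficient is below $-1/2$, and that nonnegative weights are a handicap under persistent demand. The i.i.d., MA(1) and AR(1) cases of our exact results are therefore known.

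**(c) Extremal problems for analytic functions.** Variational arguments that force a singular factor to have finitely many atoms are classical; see Hummel et al. (1977). We combine such an argument with the local Dirichlet formula of Richter and Sundberg (1991). Talwai et al. (2026) use a related decomposition of inventory variance.

**Summary of Contributions and Positioning.** Relative to CGHTZ, we remove the condition number for completely monotone demand and lower the remaining constant to $1+\delta$. Relative to Wen et al., we pass from first-order models to an infinite-dimensional demand class and to ARMA models of every order. We also supply explicit policies with a sharp uniform guarantee.

## 3. An Overview of Main Results

We call demand *completely monotone* if the effect of a shock is a nonnegative mixture of geometric decays.

**Result 1 (Optimal cost).** For completely monotone demand, the optimal cost is explicit up to the root of one monotone scalar equation (Theorem 1).

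**Result 2 (Uniform guarantee).** For the same demands, Forecast-Corrected Binomial Smoothing with step size $\delta\in(0,1]$ has worst-case ratio exactly $(\delta/\log(1+\delta))^{3/2}$. For small $\kappa$ it uses $O(\delta^{-1}\log(1/\kappa))$ smoothing stages, whatever the demand (Theorem 2).

| $\delta$ | 1 | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| Worst-case ratio, rounded up | 1.733 | 1.370 | 1.149 | 1.075 | 1.008 |

**Result 3 (General demand).** For $\delta\le 1/5$, we improve (1) for every demand to which it applies. The condition number may also be measured against any completely monotone filter (Corollary 1).

**Result 4 (ARMA demand).** For ARMA demand with no zeros or poles in the closed unit disk, a family with a fixed number of parameters has approximation factor $1$. For small $\kappa$, the formula of Result 1 remains exact (Theorem 3).

## 4. A Two-Tier Supply Chain Model

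We use the model of CGHTZ. Demand, orders and net inventory satisfy

$$D_t=\bar d+\psi(\mathcal B)\epsilon_t,\qquad O_t=\varphi(\mathcal B)D_t,\qquad I_t=I_{t-1}+O_{t-1}-D_t,$$

where $\mathcal B$ is the backshift operator and $\epsilon_t$ is standard Gaussian white noise.

All power series have real coefficients. We write $\mathbb H^2$ for the Hardy space and $\|\cdot\|$ for its norm. The symbol $\int_{\mathbb T}$ denotes the average over the unit circle, and $M(W)=\exp\int_{\mathbb T}\log|W|$. The essential bounds of $|\psi|$ on $\mathbb T$ are $\psi_{\inf}$ and $\psi_{\sup}$.

**Assumption 1.** The filter $\psi=\sum\psi_nz^n\in\mathbb H^2$ is outer, $\psi_0>0$ and $\psi_{\inf}>0$. We allow $\psi_{\sup}=\infty$.

⋄ **Cost Criterion.** By Lemmas 1 and 2 of CGHTZ,

$$\sigma_I^2=\int_{\mathbb T}\Big|\psi\,\frac{1-z\varphi}{1-z}\Big|^2,\qquad \sigma_M=\psi_0M(\varphi).$$

A policy $\varphi\in\mathbb H^2$ is *admissible* if $\varphi(1)=1$ and $\sigma_I<\infty$. It is *invertible* if it is outer. Its cost is $\mathcal C(\varphi;\psi;\kappa)=\kappa\sigma_I+\sigma_M$, and $\mathcal C^*(\psi;\kappa)$ is the infimum over admissible policies. A class of policies is an *$\alpha$-approximation class* if its infimal cost is at most $\alpha\,\mathcal C^*$ for every $\kappa>0$.

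The myopic order-up-to policy, which minimizes $\sigma_I$, is $\varphi^{\rm MP}=(1-z)F/\psi$, where

$$F(z)=\frac1z\Big(\frac{\psi(z)}{1-z}-\psi_0\Big).$$

We describe a general policy by its cumulative order response $Y=\psi\varphi/(1-z)$.

**Lemma 1.** *A policy is admissible if and only if $e:=F-Y\in\mathbb H^2$. In that case $\sigma_I^2=\psi_0^2+\|e\|^2$ and $\sigma_M=M(Y)$.*

⋄ **Demand Classes.**

**Definition 1.** Demand is *regular* if $\psi$ is analytic and zero-free in a neighborhood of the closed unit disk. It is *completely monotone* if $\psi\in\mathbb H^2$ and

$$\psi_n=\int_{[0,1)}\theta^n\,d\nu(\theta),\qquad n\ge0,$$

for a nonzero finite positive measure $\nu$.

A completely monotone filter has $\operatorname{Re}\psi\ge\psi_0/2$, so it satisfies Assumption 1. Examples include:

- i.i.d. demand;
- the filters $(1-\eta z)/(1-\theta z)$ with $0\le\eta\le\theta<1$;
- the long-memory filters $(1-z)^{-d}$ with $0<d<1/2$, for which $\nu$ is the Beta$(d,1-d)$ law.

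## 5. Preliminaries

### 5.1 A Relaxed Problem

The infimum $\mathcal C^*$ need not be attained, so we relax the problem. Factor $Y\in F+\mathbb H^2$ as $Y=BSG$, with $B$ a Blaschke product, $G$ outer, and

$$S=e^{-H_\mu},\qquad H_\mu(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta),$$

for a singular measure $\mu\ge0$. Define

$$M_*(Y)=S(0)|G(0)|,\qquad J(Y)=\kappa\sqrt{\psi_0^2+\|F-Y\|^2}+M_*(Y).$$

Since $M(Y)=|G(0)|$, we have $\inf J\le\mathcal C^*$.

**Lemma 2.** *Suppose $\mu$ is carried by finitely many points, none equal to $1$. Then the responses $Y_k=(1+H_\mu/k)^{-k}BG$ are admissible, and their costs tend to $J(Y)$. In particular, $\mathcal C^*\le J(Y)$.*

For regular demand, write $F=a/(1-z)+h$. Here $a=\psi(1)>0$, and the coefficients of $h$ decay geometrically. For an inner function $U$, let $T_U^*$ be the adjoint of multiplication by $U$ on $\mathbb H^2$, and put

$$F_U=\frac a{1-z}+T_U^*h.$$

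**Proposition 1 (Optimality Conditions).** *For regular demand, $J$ has a minimizer and $\min J=\mathcal C^*$. Every minimizer has a factorization $Y=UG$, with $U=BS$, such that for some real $c$:*

1. *$G=F_U-c$, $G>0$ on $(-1,1)$, and $U$ has radial limit $1$ at $1$;*
2. *$\mu$ is carried by the finitely many zeros of $G$ on $\mathbb T\setminus\{1\}$;*
3. *$\kappa c=S(0)\sqrt{\psi_0^2+\|F-Y\|^2}$.*

### 5.2 A Continuous Time Scale

Put $s=(1-z)/(1+z)$ and $s_\theta=(1-\theta)/(1+\theta)$. Let $\widehat W$ be the function on $[0,\infty)$ whose Laplace transform, in the variable $s$, is $(1+z)W(z)$. By the Paley–Wiener theorem, $W\mapsto\widehat W$ maps $\mathbb H^2$ onto $L^2(0,\infty)$, and $\|W\|^2=\frac12\int_0^\infty\widehat W^2$.

The singular function $S_L=e^{-Ls}$ has mass $L$ at $-1$. On the new time scale it acts as a delay by $L$. We also have

$$\frac{1+z}{1-\theta z}=\frac{2}{1+\theta}\cdot\frac1{s+s_\theta}. \tag{2}$$

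Let $f=\widehat F$. For completely monotone demand, $f$ is given in (4) below. For regular demand, $f=a+\widehat h$. Cauchy's formula writes $h$ as an integral of the kernels $1/(1-\theta z)$ over a circle $|\theta|=r_0<1$. By (2), $f$ is then smooth, and $f(t)\to a$ and $f'(t)\to0$ as $t\to\infty$.

In both cases, define $F_L$ by $\widehat{F_L}=f(L+\cdot)$, and set

$$g(L)=\int_0^\infty f(L+t)e^{-t}\,dt-\frac{f(L)}2,$$

$$V(L)=\psi_0^2+\frac12\int_0^Lf^2+\frac{f(L)^2}4,\qquad K(L)=\frac{2e^{-L}\sqrt{V(L)}}{f(L)}.$$

Taking $s=1$ gives $F_L(0)=g(L)+f(L)/2$, and letting $s\to\infty$ gives $F_L(-1)=f(L)/2$. For regular demand, $F_L=F_{S_L}$, because the adjoint of a delay is a left shift.

The function $F-S_LF_L$ corresponds to $f\,\mathbf 1_{[0,L)}$, so it is orthogonal to $S_L\mathbb H^2$. Hence, whenever $F_L-W\in\mathbb H^2$,

$$\|F-S_LW\|^2=\frac12\int_0^Lf^2+\|F_L-W\|^2. \tag{3}$$

## 6. The Optimal Cost under Completely Monotone Demand

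Let $A_\theta=2\theta^2/(1+\theta)$. For completely monotone demand,

$$F(z)=\int\Big(\frac1{1-z}-\frac{\theta^2}{1-\theta z}\Big)\frac{d\nu(\theta)}{1-\theta},$$

so (2) gives

$$f(t)=\int\frac{1-A_\theta e^{-ts_\theta}}{1-\theta}\,d\nu,\qquad g(t)=\frac12\int\frac{1-\theta A_\theta e^{-ts_\theta}}{1-\theta}\,d\nu. \tag{4}$$

Both functions are nondecreasing. The first integrand equals $(1+2\theta)/(1+\theta)$ at $t=0$, and its slope is at most $1/2$. Therefore

$$\psi_0\le f(t)\le\psi_0\,\frac{3+t}2. \tag{5}$$

**Theorem 1.** *Let demand be completely monotone. Then $K$ decreases strictly to zero, and*

$$\mathcal C^*(\psi;\kappa)=\begin{cases}\psi_0+\psi_1+\psi_0\sqrt{\kappa^2-1},&\kappa\ge K(0),\\[3pt] \kappa\sqrt{V(L)}+e^{-L}g(L),&\kappa<K(0).\end{cases} \tag{6}$$

*In the second case $L$ is the unique solution of $K(L)=\kappa$, and $L\le\log(5/\kappa^2)$.*

For i.i.d. demand, $f\equiv1$, $g\equiv1/2$ and $K(L)^2=(5+2L)e^{-2L}$. This recovers the theorem of Caldentey et al. (2025).

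When $\kappa<K(0)$, the relaxed optimum is $Y=S_L(F_L-f(L)/2)$. On the continuous time scale, inventory absorbs the cumulative effect of a shock until time $L$. The retailer then closes the gap exponentially.

## 7. Forecast-Corrected Binomial Smoothing Policies

### 7.1 Completely Monotone Demand

We replace the delay $S_L$ by finitely many smoothing stages. Fix a step size $\delta\in(0,1]$, and let

$$\beta(z)=\frac1{1+\delta s}=\frac{1+z}{1+\delta+(1-\delta)z}.$$

The discrete counterparts of $f$ and $g$ are

$$a_k=\int\frac{1-A_\theta(1-\delta s_\theta)^k}{1-\theta}\,d\nu,\qquad b_k=\frac12\int\frac{1-\theta A_\theta(1-\delta s_\theta)^k}{1-\theta}\,d\nu.$$

**Definition 2 (Forecast-Corrected Binomial Smoothing).** For an integer $q\ge0$ and $0\le c\le a_q/2$, put

$$e_{q,c}=\frac{\delta}{1+\delta+(1-\delta)z}\sum_{k=0}^{q-1}a_k\beta^k+c\,\beta^q.$$

The policy $\varphi_{q,c}$ places the orders

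$$O_t=O_t^{\rm MP}-(1-\mathcal B)\,e_{q,c}(\mathcal B)\,\epsilon_t,$$

where $O_t^{\rm MP}$ is the myopic order. We denote this class by $\mathcal A^\delta(\psi)$.

The correction $e_{q,c}$ is a stable rational filter of degree at most $q$, applied to the retailer's own forecast errors. For $\delta=1$ we have $\beta=(1+z)/2$, so the correction has a finite window. If demand is also i.i.d., then $\varphi_{q,0}$ is the Binomial policy and $\mathcal A^1$ is the Modified Binomial class of CGHTZ.

**Proposition 2.** *For completely monotone demand, every $\varphi_{q,c}$ is admissible and invertible, with*

$$\sigma_M=(1+\delta)^{-q}\Big(b_q+\frac{a_q}2-c\Big),\qquad \sigma_I^2\le\psi_0^2+\frac\delta2\sum_{k<q}a_k^2+c^2.$$

We can now state the main result. Write $\rho=\delta/\log(1+\delta)$.

**Theorem 2.** *Let demand be completely monotone, $\kappa>0$ and $\delta\in(0,1]$. Choose the parameters as follows.*

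- *If $\kappa\ge K(0)$, take $q=0$ and $c=\psi_0/\sqrt{\kappa^2-1}$.*
- *Otherwise, solve $K(L)=\kappa$ and take $q=\lfloor L/\log(1+\delta)\rfloor+1$ and $c=a_q/2$.*

*Then*

$$\mathcal C(\varphi_{q,c};\psi;\kappa)\le\rho^{3/2}\,\mathcal C^*(\psi;\kappa)\le(1+\delta)\,\mathcal C^*(\psi;\kappa).$$

*In the first case the policy is optimal. In the second, $q\le1+\log(5/\kappa^2)/\log(1+\delta)$.*

*The constant is sharp: no $\alpha<\rho^{3/2}$ makes $\mathcal A^\delta(\psi)$ an $\alpha$-approximation class for all completely monotone $\psi$.*

The worst case is approached by AR(1) demand near a unit root. For a particular demand the ratio can be smaller. For example, (1) gives about $1.2$ for i.i.d. demand with $\delta=1$.

#### 7.1.1 Benchmark Analysis

No analysis of uncorrected Binomial Smoothing can remove the dependence on demand in (1). Mixing with the myopic policy, as CGHTZ do numerically, does not remove it either. The following is a quantitative form of the limitation of nonnegative weights noted by Wen et al. (2026).

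**Proposition 3.** *Let $\psi=1/(1-\theta z)$ with $0<\theta<1$, and let $\kappa=\sqrt{1-\theta^2}$. If $\varphi$ is admissible with nonnegative weights and $x\in[0,1]$, then $(1-x)\varphi+x\varphi^{\rm MP}$ costs at least $1$. In contrast, $\mathcal C^*=O(\kappa\log^{3/2}(1/\kappa))\to0$ as $\theta\uparrow1$.*

### 7.2 General Weakly Stationary Demand

CGHTZ transfer their guarantee by comparing demand with white noise. Theorem 2 lets the same comparison start from any completely monotone filter.

**Corollary 1.** *Let $\psi$ satisfy Assumption 1. Suppose that $\lambda_1|\tilde\psi|\le|\psi|\le\lambda_2|\tilde\psi|$ a.e. on $\mathbb T$, where $\tilde\psi$ is completely monotone and $0<\lambda_1\le\lambda_2<\infty$. Then $\mathcal A^\delta(\tilde\psi)$ is a $\rho^{3/2}\lambda_2/\lambda_1$-approximation class for $\psi$.*

Taking $\tilde\psi\equiv1$ and $\delta\le1/5$ gives a factor strictly below (1).

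## 8. Extension: ARMA Demand

Let $\mathcal U_n$ be the set of inner functions $U=BS$ with real coefficients such that:

- $U(1)=1$;
- $B$ has degree at most $n$;
- $\mu$ is carried by at most $n+1$ points of $\mathbb T\setminus\{1\}$.

Zeros and atoms are symmetric under conjugation. A pair $(U,c)$ is therefore described by at most $2n+2$ real parameters.

**Theorem 3.** *Let demand be regular.*

*(a) Suppose $\psi=\Theta/\Phi$ in lowest terms, with $\deg\Phi\le p$ and $\deg\Theta\le r$. Put $n=\max(p,r-1)$. For every $\kappa>0$,*

$$\mathcal C^*(\psi;\kappa)=\min_{U\in\mathcal U_n,\ c\in\mathbb R}J\big(U(F_U-c)\big).$$

*Hence the rational responses $(1+H_\mu/k)^{-k}B\,(F_U-c)$, with $U\in\mathcal U_n$, $c\in\mathbb R$ and $k\in\mathbb N$, form a $1$-approximation class.*

*(b) Whether or not $\psi$ is rational, there is $\kappa_\psi>0$ such that, for $\kappa<\kappa_\psi$,*

$$\mathcal C^*(\psi;\kappa)=\kappa\sqrt{V(L)}+e^{-L}g(L),$$

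*where $L$ is the largest solution of $K(L)=\kappa$.*

## 9. Concluding Remarks

For completely monotone demand, correcting binomial smoothing for the predictable effect of past shocks removes the dependence of its guarantee on the demand model. Smaller smoothing steps then bring the cost arbitrarily close to the optimum.

Two questions remain open. Outside this class, Corollary 1 still depends on demand, and we do not know whether an equally simple rule has a universal guarantee. For ARMA demand, we give no efficient algorithm for the minimization in Theorem 3(a) and no explicit value of $\kappa_\psi$.

## Appendix A: Proofs

We use standard Hardy-space facts (Garnett 2007). In particular, a Smirnov-class function with $L^2$ boundary values lies in $\mathbb H^2$, and a function with positive real part is outer.

We also use the formula of Richter and Sundberg (1991, Theorem 3.1). Let $Q\in\mathbb H^2$ have zeros $z_j$ and singular measure $\mu$. Suppose that $Q$ and the modulus of its outer factor both have radial limit $a>0$ at $1$. Then

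$$\Big\|\frac{a-Q}{1-z}\Big\|^2=a^2\sum_j\frac{1-|z_j|^2}{|1-z_j|^2}+2a^2\!\int\!\frac{d\mu}{|1-\zeta|^2}+\int_{\mathbb T}\frac{|Q|^2-a^2-a^2\log(|Q|^2/a^2)}{|1-\zeta|^2}. \tag{A1}$$

**Proof of Lemma 1.** We have $\psi(1-z\varphi)/(1-z)=\psi_0+ze$. For admissible $\varphi$, the left side is in the Smirnov class and has $L^2$ boundary values. So $e\in\mathbb H^2$ and $\sigma_I^2=\psi_0^2+\|e\|^2$.

Conversely, let $e\in\mathbb H^2$. Since $1/\psi$ is bounded, $(1-z\varphi)/(1-z)\in\mathbb H^2$. Thus $\varphi\in\mathbb H^2$, and the coefficients $1-\sum_{k<n}\varphi_k$ tend to zero, which gives $\varphi(1)=1$. Finally, $\sigma_M=M(Y)$ because $M(\psi)=\psi_0$ and $M(1-z)=1$. ∎

**Proof of Lemma 2.** The rational function $H=H_\mu$ has nonnegative real part, and $H(1)=0$ because $\mu$ is symmetric. Both $S$ and the outer function $w_k=(1+H/k)^{-k}$ are bounded by $1$ and differ from $1$ by at most $|H|$. Hence $|w_k-S|\le C|1-z|$ on $\mathbb T$, uniformly in $k$.

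Also $w_k\to S$ a.e. and $(1-z)Y\in\mathbb H^2$. Dominated convergence gives $\|Y_k-Y\|\to0$. Finally, $M(Y_k)=w_k(0)|G(0)|\to M_*(Y)$. ∎

**Proof of Proposition 1.** For $Y=F-e$, write

$$Q=(1-z)Y=a-(1-z)(e-h)\in\mathbb H^2.$$

This function has radial limit $a$ at $1$, so $Y\not\equiv0$.

*Step 1: existence.* We have $M_*(Y)=\sup_{r<1}\exp\int_{\mathbb T}\log|Y(r\zeta)|$, and these means increase with $r$. When $Y$ has no zero on $|z|=r$, the mean at radius $r$ is continuous at $Y$ under locally uniform convergence. So $M_*$ is lower semicontinuous.

Along a minimizing sequence, $e$ is bounded in $\mathbb H^2$. A subsequence converges weakly, hence locally uniformly, and its limit minimizes $J$. Fix any minimizer $Y=UG$, and put

$$\sigma=\sqrt{\psi_0^2+\|e\|^2},\qquad\lambda=\sigma M_*(Y)/\kappa>0.$$

*Step 2: a first variation.* Let $Z$ be a real polynomial whose zeros, with multiplicity, are among those of $B$. The choice $Z=1$ is allowed. For $k\ge0$ and small real $\varepsilon$, the function

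$$Y_\varepsilon=Y\big(1+\varepsilon(1-z)z^k/Z\big)=Y+\varepsilon z^kQ/Z$$

lies in $F+\mathbb H^2$. Since $M_*$ is multiplicative and agrees with $M$ on polynomials,

$$M_*(Y_\varepsilon)=M_*(Y)\exp\int_{\mathbb T}\log\big|1+\varepsilon(1-z)z^k/Z\big|.$$

The derivative of $J(Y_\varepsilon)$ vanishes at zero. Therefore $\int_{\mathbb T}\big(Q\bar e-\lambda(1-z)\big)z^k/Z=0$ for all $k\ge0$; these integrals are real by symmetry. Equivalently,

$$Q\bar e-\lambda(1-z)\in zZ\,\mathbb H^1. \tag{A2}$$

*Step 3: conditions 1 and 3.* With $Z=1$, (A2) gives $e\perp z^kQ$ for $k\ge1$. By Beurling's theorem, $e\perp zU\mathbb H^2$. So $T_U^*e$ is a real constant $c$.

Apply $T_U^*$ to $Q=a-(1-z)(e-h)$. We have $T_U^*Q=(1-z)G$, and $T_U^*(zu)-zT_U^*u$ is constant for every $u\in\mathbb H^2$. Hence, for some real $a'$,

$$G=\frac{a'}{1-z}+T_U^*h-c.$$

Since $|G|=|Y|$ on $\mathbb T$ and $1/|1-z|\notin L^2$, we must have $|a'|=a$. After changing the signs of $U$, $G$ and $c$ if necessary, $a'=a$.

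The coefficients $\sum_kU_kh_{n+k}$ of $T_U^*h$ decay geometrically, uniformly in $U$. Thus $(1-z)G$ is analytic across $\mathbb T$ and equals $a$ at $1$. It follows that $U=Q/((1-z)G)$ has radial limit $1$ there, and so $\mu(\{1\})=0$. On $(-1,1)$, $G$ is real and zero-free, and it tends to $+\infty$ at $1$. This proves condition 1.

Taking $Z=1$ and $k=0$ gives $\lambda=\langle Q,e\rangle=\langle(1-z)G,c\rangle=cG(0)$. Since $\lambda=\sigma S(0)G(0)/\kappa$, condition 3 follows.

*Step 4: condition 2.* For every $Y\in F+\mathbb H^2$, expanding $e=h+(a-Q)/(1-z)$ gives

$$\|e\|^2=\Big\|\frac{a-Q}{1-z}\Big\|^2+\Lambda(Q)+\text{const}. \tag{A3}$$

Here $\Lambda(Q)=-2\sum_nh_n\sum_{j\le n}Q_j$ is linear. Because $h_n$ decays geometrically, $|\Lambda(W)|\le C\max_{|z|\le r_0}|W|$ for some $r_0<1$ and every $W$ analytic in the disk.

Let $E\subset\mathbb T\setminus\{1\}$ be compact and symmetric. Let $w\ge0$ be a bounded symmetric density, supported away from $1$, with $\int_{\mathbb T}w=\mu(E)$. Let $\xi$ be the measure with density $w$ minus $\mu|_E$. For $0\le t\le1$, put $Y_t=Ye^{-tH_\xi}$.

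This function has singular measure $\mu-t\mu|_E$ and boundary modulus $|Y|e^{-tw}$. The factor $e^{-tH_\xi}$ is analytic near $1$ and equals $1$ there, so $Y_t\in F+\mathbb H^2$. Since $\xi(\mathbb T)=0$, we have $M_*(Y_t)=M_*(Y)$. By minimality, the right derivative of $\|F-Y_t\|^2$ at zero is nonnegative. By (A1) and (A3), this reads

$$2a^2\int\frac{d\xi}{|1-\zeta|^2}-2\int_{\mathbb T}|G|^2w-\Lambda(QH_\xi)\ge0.$$

Let $w$ run through mollifications of $\mu|_E$. Then $\xi\to0$ weak-$*$, and $H_\xi\to0$ locally uniformly. In the limit, $\int_E|G|^2d\mu\le0$. So $\mu$ is carried by the zeros of $G$ on $\mathbb T$, which are finite in number by Step 3. Lemma 2 now gives $\min J=\mathcal C^*$. ∎

The next lemma is where complete monotonicity enters. For a measurable $x:[0,1)\to[-1,1]$ with $\int\frac{1-x}{1-\theta}d\nu<\infty$, define

$$F^x=\int\Big(\frac1{1-z}-\frac{\theta^2x(\theta)}{1-\theta z}\Big)\frac{d\nu}{1-\theta},$$

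$$f^x=\int\frac{1-A_\theta x}{1-\theta}\,d\nu,\qquad g^x=\frac12\int\frac{1-\theta A_\theta x}{1-\theta}\,d\nu.$$

Then $F^x(-1)=f^x/2$ and $F^x(0)=g^x+f^x/2$. The choice $x=e^{-Ls_\theta}$ gives $F_L$, $f(L)$ and $g(L)$.

**Lemma 3.** *The function $F^x$ takes no real value on $\mathbb T\setminus\{\pm1\}$. For every $c\le f^x/2$, the function $F^x-c$ is outer.*

*Proof.* Direct subtraction gives $F^x-f^x/2=P/(2s)$, where

$$P(z)=\int\Big(1-\theta A_\theta\,x(\theta)\,\frac{1-z}{1-\theta z}\Big)\frac{d\nu}{1-\theta}.$$

On the closed disk, the subtracted term has modulus at most $4\theta^3/(1+\theta)^2<1$. Hence $\operatorname{Re}P>0$. On $\mathbb T\setminus\{\pm1\}$, $s$ is purely imaginary and nonzero, which proves the first claim.

In the disk, $s(F^x-c)=P/2+(f^x/2-c)s$ has positive real part, and so does $s$. Both are outer, and hence so is their quotient. ∎

**Proof of Theorem 1.** Write $K^2=e^{-2L}R$, where

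$$R=1+\frac{4\psi_0^2+2\int_0^Lf^2}{f(L)^2}.$$

Since $f$ is nondecreasing and $f\ge\psi_0$, we have $1<R\le5+2L$ and $R'\le2<2R$. So $K$ decreases strictly and $K(L)^2\le5e^{-L}$. This proves the claims about $K$ and $L$.

*Upper bound.* For $L\ge0$ and $0\le c\le f(L)/2$, put $Y_{L,c}=S_L(F_L-c)$. By (3) and Lemmas 2 and 3,

$$\mathcal C^*\le J(Y_{L,c})=\kappa\Big(\psi_0^2+\frac12\int_0^Lf^2+c^2\Big)^{1/2}+e^{-L}\Big(g(L)+\frac{f(L)}2-c\Big). \tag{A4}$$

Consider the system

$$0\le c\le\frac{f(L)}2,\qquad L\Big(\frac{f(L)}2-c\Big)=0,\qquad\kappa c=e^{-L}\Big(\psi_0^2+\frac12\int_0^Lf^2+c^2\Big)^{1/2}. \tag{A5}$$

A solution with $L>0$ has $K(L)=\kappa$, and exists exactly when $\kappa<K(0)$. A solution with $L=0$ has $c=\psi_0/\sqrt{\kappa^2-1}$, and exists exactly when $\kappa\ge K(0)$. So the solution is unique. Since $F(0)=\psi_0+\psi_1$, its value in (A4) is the right side of (6).

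*Lower bound when $\nu$ has compact support in $[0,1)$.* Demand is then regular. Take a minimizer $Y=UG$ from Proposition 1. Since $T_U^*(1-\theta z)^{-1}=U(\theta)(1-\theta z)^{-1}$, we have $F_U=F^x$ with $x=U(\theta)$. By Lemma 3, $G$ can vanish on $\mathbb T$ only at $-1$. Hence $U=BS_L$ for some $L\ge0$.

We now remove $B$. We have $x(\theta)\le e^{-Ls_\theta}$ and $G(-1)\ge0$, so

$$G(0)=g^x+G(-1)\ge g(L).$$

Put $c'=\max\{F_L(0)-G(0),0\}$. Then $0\le c'\le f(L)/2$, and

$$M_*(Y_{L,c'})=e^{-L}(F_L(0)-c')\le e^{-L}G(0)=M_*(Y).$$

The function $F_L-BG$ is in the Smirnov class. It has $L^2$ boundary values because $S_L(F_L-BG)=e-(F-S_LF_L)$. Hence it lies in $\mathbb H^2$, and

$$\|F_L-BG\|\ge|F_L(0)-B(0)G(0)|\ge c'.$$

By (3), $\|F-Y_{L,c'}\|\le\|F-Y\|$. So $Y_{L,c'}$ is also a minimizer. Conditions 2 and 3 of Proposition 1, applied to it, show that $(L,c')$ solves (A5). This proves (6) in this case.

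*Lower bound for general $\nu$.* Let $\psi^{(j)}$ be the filter obtained by restricting $\nu$ to $[0,1-1/j]$, for $j$ large. On the open upper semicircle, each $1/(1-\theta z)$ lies in the closed first quadrant. So do $\psi^{(j)}$ and $\psi-\psi^{(j)}$, and therefore $|\psi^{(j)}|\le|\psi|$ a.e. on $\mathbb T$. Also $\psi_0^{(j)}\le\psi_0$. It follows that $\mathcal C^*(\psi;\kappa)\ge\mathcal C^*(\psi^{(j)};\kappa)$.

The functions $f$ and $g$ for $\psi^{(j)}$ converge locally uniformly to those for $\psi$. The corresponding solutions of (A5) are bounded, by (5) and the bound on $L$. Every limit point solves (A5) for $\psi$. Hence $\mathcal C^*(\psi^{(j)};\kappa)$ tends to the right side of (6). ∎

**Proof of Proposition 2.** Let $F^{[k]}=F^x$ with $x=(1-\delta s_\theta)^k$, so that $f^x=a_k$ and $g^x=b_k$. Use (2) and the identity

$$\frac1{s+u}=\beta\Big(\delta+\frac{1-\delta u}{s+u}\Big)$$

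with $u=0$ and $u=s_\theta$. This gives

$$F^{[k]}=\frac{\delta a_k\beta}{1+z}+\beta F^{[k+1]}.$$

Iterating from $F^{[0]}=F$, we obtain

$$Y=F-e_{q,c}=\beta^q\,(F^{[q]}-c).$$

The policy is admissible by Lemma 1. It is outer by Lemma 3, so $\sigma_M=Y(0)$, which is the stated value.

For the inventory bound, consider a process that passes through stages $0,\dots,q$ and then stops, at time $T$. The holding times are independent and exponential, with mean $\delta$ in stages $k<q$ and mean $1$ in stage $q$. Let $p_k(t)$ be the probability of being in stage $k$ at time $t$. The Laplace transform of $p_k$ is $\delta\beta^{k+1}$ for $k<q$ and $\beta^q/(1+s)$ for $k=q$. Since $1+z=2/(1+s)$,

$$\widehat{e_{q,c}}=\sum_{k<q}a_kp_k+2c\,p_q. \tag{A6}$$

We have $\sum_{k\le q}p_k(t)=\Pr(T>t)\le1$. The Cauchy–Schwarz inequality gives

$$\widehat{e_{q,c}}(t)^2\le\sum_{k<q}a_k^2\,p_k(t)+4c^2p_q(t)\Pr(T>t).$$

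For $k<q$, $\int p_k=\delta$. Since $p_q$ is the density of $T$, $\int p_q(t)\Pr(T>t)\,dt=1/2$. Integrating and dividing by two yields $\|e_{q,c}\|^2\le\frac\delta2\sum_{k<q}a_k^2+c^2$. ∎

**Proof of Theorem 2.** Put $\ell=\log(1+\delta)$. For $0<\delta\le1$, comparing derivatives gives

$$\frac{2\delta}{2+\delta}\le\ell\le\frac{3\delta}{3+\delta}.$$

So $1+\delta/3\le\rho\le1+\delta/2$, and $\rho^3\le(1+\delta)^2$.

If $\kappa\ge K(0)$, Proposition 2 shows that the stated policy attains (6). Assume from now on that $\kappa<K(0)$.

*Step 1: comparing the weights.* We claim that for all $k\ge0$,

$$a_{k+1}\le\rho f(k\ell),\qquad b_{k+1}\le\rho\,g(k\ell). \tag{A7}$$

It suffices to compare the integrands, and the case $\theta=0$ is trivial. For $u=s_\theta\in(0,1)$ and real $k\ge0$, let

$$\chi(k)=\rho e^{-k\ell u}-(1-\delta u)^{k+1}.$$

Use $(1-y)\log\frac1{1-y}\le y$ with $y=\delta u$, together with $1-\delta u\le e^{-\ell u}$. Then

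$$\chi'(k)\le\delta u\big[(1-\delta u)^k-e^{-k\ell u}\big]\le0.$$

Hence $\chi(k)\le\chi(0)=\rho-1+\delta u\le(\rho-1)(1+3u)$. Moreover,

$$A_\theta=\frac{(1-u)^2}{1+u}\le\frac1{1+3u}.$$

So $A\chi(k)\le\rho-1$ for every $A\in[0,A_\theta]$. Equivalently,

$$1-A(1-\delta u)^{k+1}\le\rho\,(1-Ae^{-k\ell u}).$$

Taking $A=A_\theta$ and $A=\theta A_\theta$ proves (A7).

*Step 2: the guarantee.* We have $(q-1)\ell\le L<q\ell$. Proposition 2, (A7) and the monotonicity of $f$ and $g$ give $\sigma_M\le\rho e^{-L}g(L)$ and

$$\sigma_I^2\le\psi_0^2+\frac\delta2a_0^2+\frac{\rho^3}2\int_0^Lf^2+\frac{\rho^2}4f(L)^2.$$

Here we bounded a left Riemann sum by the integral and used $\delta=\rho\ell$. By (5), $a_0=f(0)\le\min\{\frac32\psi_0,f(L)\}$. Therefore

$$(\rho^3-1)\psi_0^2+\frac{\rho^3-\rho^2}4f(L)^2\ge\delta\Big(\frac49+\frac1{12}\Big)a_0^2\ge\frac\delta2a_0^2.$$

Thus $\sigma_I^2\le\rho^3V(L)$. Theorem 1 now gives the cost bound and the bound on $q$.

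*Step 3: sharpness.* Take $\psi=1/(1-\theta z)$ with $0<\theta<1$, and put $\tau=\log(1/\kappa)$. Apply (A4) with $L=\tau$ and $c=f(\tau)/2$. By (5), uniformly in $\theta$,

$$\mathcal C^*\le(1+o(1))\,\kappa\sqrt{\tau^3/24}\qquad\text{as }\kappa\downarrow0. \tag{A8}$$

Now set $\theta=1-\kappa$, fix $\eta\in(0,1)$, and let $q_0=\lceil(1-\eta)\tau/\ell\rceil$. Consider any $\varphi_{q,c}$.

If $q<q_0$, then $b_q\ge1/2$ gives $\sigma_M\ge\kappa^{1-\eta}/2$. The ratio of this to (A8) tends to infinity.

Suppose $q\ge q_0$. Uniformly for $k\le q_0$, we have $a_k\ge(1-o(1))\delta k/2$. For $k<q$, $p_k(t)=\Pr(N_t=k)$, where $N_t$ is Poisson with mean $t/\delta$. So (A6) gives

$$\widehat{e_{q,c}}(t)\ge(1-o(1))\,\frac t2\,\Pr(N_t<q_0-1).$$

This probability tends to one uniformly for $t\le(1-\eta)\delta q_0$. Hence

$$\sigma_I^2\ge(1-o(1))\,\frac{\big((1-\eta)^2\rho\tau\big)^3}{24}.$$

The best ratio in the class therefore has limit inferior at least $(1-\eta)^3\rho^{3/2}$. Let $\eta\downarrow0$. ∎

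**Proof of Proposition 3.** The series $(1-z\varphi)/(1-z)$ has nonnegative coefficients, the first of which is $1$. The inventory filter of the mixture is

$$(1-x)\,\psi\,\frac{1-z\varphi}{1-z}+x.$$

Its $n$th coefficient is at least $(1-x)\theta^n$, so $\kappa\sigma_I\ge1-x$. By Jensen's inequality, $\sigma_M\ge(1-x)\varphi_0+x(1+\theta)\ge x$. The bound on $\mathcal C^*$ is (A8). ∎

**Proof of Corollary 1.** Both filters are outer, so $\lambda_1\tilde\psi_0\le\psi_0\le\lambda_2\tilde\psi_0$. They have the same admissible policies, and each such policy satisfies

$$\lambda_1\,\mathcal C(\varphi;\tilde\psi;\kappa)\le\mathcal C(\varphi;\psi;\kappa)\le\lambda_2\,\mathcal C(\varphi;\tilde\psi;\kappa).$$

Apply Theorem 2 to $\tilde\psi$. ∎

**Proof of Theorem 3(a).** Each $U\in\mathcal U_n$ is analytic near $1$, so $U(F_U-c)\in F+\mathbb H^2$. By Proposition 1 and Lemma 2, it suffices to show that $F_U$ is rational and that a minimizer has $U\in\mathcal U_n$.

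Put $\Phi_1=(1-z)\Phi$. Then $N_F:=\Phi_1F=(\Theta-\psi_0\Phi_1)/z$ is a polynomial of degree at most $n$. So $h$ belongs to the space

$$\{N/\Phi:\deg N\le n-1\}.$$

This space is invariant under the backward shift, and hence under every $T_U^*$. Thus $F_U$ is rational. For a minimizer, $N_G:=\Phi_1G$ is a polynomial of degree at most $n+1$, with $N_G(1)\ne0$. By condition 2, $\mu$ has at most $n+1$ atoms.

Let $Z$ be as in (A2). On $\mathbb T$, the function $\Phi\,z^{n+1}\overline{\Phi_1}$ is a polynomial. Multiplying (A2) by it gives

$$\Phi Q\,z^{n+1}\overline{N_F}-W\in zZ\,\mathbb H^1,\qquad W:=z^{n+1}\big(|N_G|^2+\lambda|\Phi_1|^2\big).$$

The first term lies in $zZ\mathbb H^1$, because $Z$ divides $Q$ and $\deg N_F\le n$. So $zZ$ divides the polynomial $W$.

Since $W/z^{n+1}>0$ on $\mathbb T$, the argument principle shows that $W$ has exactly $n+1$ zeros in the disk. Hence $\deg Z\le n$ for every permissible $Z$, and so $\deg B\le n$. ∎

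**Proof of Theorem 3(b).** Take any minimizers $Y=BSG$ as $\kappa\downarrow0$, and write $v=T_U^*h$. The Binomial policy of order $q$ has finite $\sigma_I$ and $\sigma_M=\psi_02^{-q}$. So $\mathcal C^*\to0$, and therefore $S(0)G(0)\to0$.

*Step 1: $S(0)\to0$.* Suppose that $G(0)\to0$ along a sequence. Then $c=a+v(0)-G(0)$ is bounded. The coefficients of $v$ decay geometrically, uniformly in $U$. So a subsequence of $(1-z)G=a+(1-z)(v-c)$ converges uniformly on the closed disk. The limit vanishes at $0$ and equals $a$ at $1$. This contradicts Hurwitz's theorem, because each $G$ is zero-free in the disk. Thus $G(0)$ stays away from zero, and $S(0)\to0$.

*Step 2: the only atom is at $-1$.* By Harnack's inequality, $S$ and $U$ tend to zero locally uniformly. Dominated convergence gives $\sum_nn|v_n|\to0$ and $v_0\to0$. For small $\kappa$ and $0<\omega<\pi$,

$$\operatorname{Im}G(e^{i\omega})\ge\Big(\frac a4-\sum_nn|v_n|\Big)\sin\omega>0.$$

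By condition 2, $S=S_L$ with $L\to\infty$, and $G(-1)=0$. In particular, $c=a/2+v(-1)$ is bounded, and so is $(1-z)G$.

*Step 3: there is no Blaschke factor.* Suppose $B$ is nonconstant. It has radial limit $1$ at $1$. Its angular derivative there is

$$\Delta=\sum_j\frac{1-|z_j|^2}{|1-z_j|^2}>0,$$

which is finite by (A1). Julia's lemma states that

$$\frac{|1-B(z)|^2}{1-|B(z)|^2}\le\Delta\,\frac{|1-z|^2}{1-|z|^2}.$$

Since $1-|B|^2\le2|1-B|$, we get $|1-B|\le C\Delta$ on $|z|\le r_0$.

Replace $Y$ by $S_LG$, which lies in $F+\mathbb H^2$ and has the same $M_*$. By (A1), the first term of (A3) falls by $a^2\Delta$. The second term changes by $\Lambda\big((1-B)S_L(1-z)G\big)=o(1)\Delta$. For small $\kappa$ this contradicts minimality. Hence $B\equiv1$.

It follows that $Y=S_L(F_L-f(L)/2)$. Equation (3) gives $J(Y)=\kappa\sqrt{V(L)}+e^{-L}g(L)$, and condition 3 gives $K(L)=\kappa$. Finally,

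$$(\log K)'=-1+\frac{V'}{2V}-\frac{f'}{f}\longrightarrow-1,$$

so $K$ is eventually strictly decreasing. Since $L\to\infty$, it is the largest solution of $K(L)=\kappa$ once $\kappa$ is small enough. ∎
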